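# A decomposition method for nonlinear multicommodity flows, with error governed by second differences of the arc costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of Lipschitz convex arc costs of the total flow of $n$ commodities. Each commodity is accessed through an oracle that minimizes separable convex functions. For any $\eta\in(0,\frac12]$, $s\ge1$ and $\delta>0$, a deterministic method makes $\tilde O(n(s+\sqrt s/\eta))$ oracle calls. Its error is at most $\delta$ plus the sum of the second differences of the costs at an optimal flow, taken with relative step $\eta$, with the $s$ largest terms omitted. The number of arcs, the scale of the data and $1/\delta$ enter only through logarithms. Among deterministic methods for general convex blocks, the case $s=1$ is optimal up to logarithms for every choice of costs, unless the sum is concentrated on few arcs. For BPR and Kleinrock costs, the resulting counts grow like $\epsilon^{-1/2}$ in the relative error $\epsilon$. For capacitated linear problems in which some optimal flow fills at most $s$ arcs beyond 99% of capacity, $\tilde O(ns)$ minimum cost flow computations reduce the cost error and the overflow to $\delta$.

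**Key-words:** convex optimization, decomposition, multicommodity flows, oracle complexity, active sets

## 1 Introduction

We study how many single-block subproblems are needed to solve

$$f_*:=\min\{f(Ax):x\in X\},\qquad f(y):=\sum_{j=1}^m f_j(y_j),\qquad Ax:=\sum_{i=1}^n x_i,\qquad X:=\prod_{i=1}^nX_i. \tag{1.1}$$

Each block $X_i\subset\mathbb R^m_+$ is nonempty, compact and convex, and units are chosen so that $AX\subset[0,1]^m$. Each $f_j:\mathbb R\to\mathbb R$ is a known convex function with Lipschitz constant $M$. In the nonlinear multicommodity flow problem (NMFP), $X_i$ consists of the flows of commodity $i$ and $f_j$ is the cost of arc $j$; we use this language throughout.

The blocks are accessible only through an *oracle*. Given $i$, finite convex functions $\varphi_j$ and a tolerance $\epsilon_\pi>0$, it returns a point of $X_i$ that minimizes $\sum_j\varphi_j(x_{ij})$ within $\epsilon_\pi$.

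Our question comes from Kiwiel's alternating linearization bundle method [16]. Following Babonneau and Vial [4], that method treats the arc costs exactly in order to profit from their second-order behavior, and approximates only the flow part. It works well on very large networks, but its analysis is asymptotic and does not say how much the shape of the costs can save. We measure this shape by

$$\omega_j(y_j;\eta):=\tfrac12\big[f_j((1+\eta)y_j)+f_j((1-\eta)y_j)\big]-f_j(y_j), \tag{1.2}$$

and write $\Omega_s(y;\eta)$ for the sum of the numbers $\omega_j(y_j;\eta)$ with the $s$ largest left out. For $\eta\in(0,\frac12]$, $1\le s\le m$ and $\delta>0$, our method finds $\bar x\in X$ with

$$f(A\bar x)\le\min_{x\in X}\big\{f(Ax)+\Omega_s(Ax;\eta)\big\}+\delta \tag{1.3}$$

after $\tilde O(n(s+\sqrt s/\eta))$ oracle calls (Theorem 3.3). Here $\tilde O$ hides a fixed power of

$$L:=\ln\big(2mn(1+M/\delta)/\eta\big).$$

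A smooth arc thus contributes $O(\eta^2)$ to the error, and an arc with a kink near its optimal load contributes $O(\eta)$. An arc whose cost is affine near that load contributes nothing. Neither do the $s$ worst arcs, although the method is not told which they are. Conversely, for general convex blocks, every deterministic method with $nN$ calls can be forced to leave an error of at least $\Omega_{45nN^2}(y^*;1/(54N))$. This holds for arbitrary costs and any prescribed optimal total flow $y^*\in[0,\frac12]^m$ (Theorem 5.1).

Our oracle is stronger than the shortest path oracle of [16], and it has to be. On $m$ parallel arcs with costs $y_j^2$, any combination of $m/2$ paths costs at least twice the optimum. In networks, one call of our oracle reduces to $O(L)$ linear minimum cost flow problems, for which almost linear time algorithms are known [8].

Earlier bounds concern special costs or depend on the size of the problem. For smooth costs, flow deviation [13] takes $O(1/\epsilon)$ rounds, with a constant depending on the curvature and on the diameter of $AX$. Cutting plane methods [23] take $\tilde O(m)$ rounds for any costs. For coupling by capacities, $\tilde O(n/\epsilon^2)$ minimum cost flows suffice [14, 17, 19].

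The closest work is that of Chen, Graur and Sidford [7]. Building on [21], they lowered the last count to $nm^{o(1)}/\epsilon$ calls of an oracle like ours. For a reported refinement, and for explicit packing programs, see [11]. The high-accuracy methods of [7, 9] treat $\ell_{q,p}$ objectives with $q>1$, which are not functions of the total flow. High accuracy for general multicommodity flows is as hard as linear programming [12]. Active set codes [3, 4] rely on few arcs being saturated in practice, but we know of no earlier complexity bound in terms of their number.

The method uses three devices. First, each arc is split into logarithmically many pieces whose scales are known. Second, a convex merit function adds to the cost a soft count of the pieces that are hard at the current point. Third, a bundle of rough solutions is combined so that the errors cancel on the hard pieces and average out on the others.

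The remaining tools are adapted from earlier work. Controlling loads by a mixed norm and sweeping over the commodities follows [7], and our analysis of a sweep is that of online routing [1]. The price updates use predictions [20] and the locking in of gains from [10]. The bundle step draws on space dilation [22], online regression [2], the product potential of [6] and the use of orthogonalization in [5]. The lower bound is a chain construction in the manner of [18, 24].

We count oracle calls and assume exact real arithmetic. Our logarithmic factor, $L^{12}$, is large, and we report no experiments.

Sect. 2 describes the method. Sect. 3 proves (1.3), given a procedure for the main subproblem, which is supplied in Sect. 4. Sect. 5 contains the lower bounds, and Sect. 6 the consequences for NMFP.

## 2 The decomposition method

After multiplying the costs by $4/\delta$ and enlarging $M$ if necessary, we may assume in Sects. 2–4 that $\delta=4$ and $M\ge1$. A number is *moderate* if its absolute value is at most $\exp O(L)$. A linear form is moderate if its coefficients are.

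### 2.1 Splitting the arcs by scale

The second derivative of $f_j$ is a measure $\mu_j$ of mass at most $2M$. Let $\bar u_j$ be the right derivative of $f_j$ at $1$. After adding a constant to $f_j$, we have for $y\in[0,1]$

$$f_j(y)=\bar u_jy+\int_{(0,1]}(t-y)_+\,\mu_j(dt),\qquad \omega_j(y;\eta)=\frac12\int(\eta y-|y-t|)_+\,\mu_j(dt). \tag{2.1}$$

Let $l_0:=\lceil\log_2(2mM)\rceil$. A *piece* of arc $j$ is a pair $p=(j,l)$ with $0\le l<l_0$, and $P$ is the set of all pieces. The scale and the cost of $p$ are

$$b_p:=2^{1-l},\qquad g_p(z):=\int_{(b_p/4,\,b_p/2]}(t-b_pz)_+\,\mu_j(dt)\quad(z\in\mathbb R).$$

The function $g_p$ is convex and nonincreasing, and it vanishes for $z\ge\frac12$. Moreover, $g_p(0)\le2M$, and $g_p''$ has mass at most $4M$. The interval $(0,2^{-l_0}]$ contributes at most $1/m$ to the first integral in (2.1). Hence

$$0\le f(y)-\langle\bar u,y\rangle-\sum_{p=(j,l)}g_p(y_j/b_p)\le1\qquad\text{for }y\in[0,1]^m. \tag{2.2}$$

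A commodity may credit any part of its flow to a piece, up to the scale of that piece. This gives the extended blocks

$$V_i:=\big\{(x_i,z_i):x_i\in X_i,\ 0\le z_{ip}\le\min\{1,x_{ij}/b_p\}\text{ for all }p=(j,l)\big\}.$$

A point of $\prod_iV_i$ has an *aggregate* $z\in\mathbb R\times\mathbb R^P$, with $z_0:=\langle\bar u,Ax\rangle$ and $z_p:=\sum_iz_{ip}$. The aggregates form a compact convex set $Y$. We store each point of $Y$ together with block variables that generate it.

Every $x\in X$, with $y:=Ax$, has a distinguished aggregate $z^x$, given by $z_{ip}:=x_{ij}/\max\{b_p,y_j\}$. Thus $z^x_p=\min\{1,y_j/b_p\}$. Put $\Phi(z):=z_0+\sum_pg_p(z_p)$. By (2.2) and the properties of $g_p$,

$$\Phi(z^x)\le f(Ax)\le\Phi(z)+1\qquad\text{for every aggregate }z\text{ generated by }x. \tag{2.3}$$

### 2.2 The merit function

Let $r:=\eta/(20\ln(4mM))$. The curvature of piece $p$ near $z\in\mathbb R$ is measured by

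$$k_p(z):=\frac r2\int\exp(-|z-t|/r)\,g_p''(dt).$$

Note that $0\le k_p\le2Mr\le M$. For $\tau>0$, define

$$h_p:=g_p+\tau\ln(1+k_p/\tau),\qquad H_\tau(z):=z_0+\sum_ph_p(z_p).$$

A piece with $k_p\le\tau$ adds about $k_p$ to $H_\tau-\Phi$. Any other piece adds about $\tau$, up to a logarithm. Fix a number $d=O(sL^2)$, $d\ge1$, such that $sl_0\ln(1+Md)\le d/4$.

**Lemma 2.1** (1) *The function $h_p$ is nonnegative, convex and $6M$-Lipschitz, and it is nondecreasing in $\tau$.*

(2) *If $u\in\partial h_p(z)$ and $|e|\le r$, then $h_p(z+e)\le h_p(z)+ue+9k_p(z)|e|/r$.*

(3) *If $x\in X$, $\Delta\ge1$ and $\tau=\Delta/d$, then $H_\tau(z^x)\le f(Ax)+\Omega_s(Ax;\eta)+1+\Delta/4$.*

**Proof.** (1) Drop the index $p$. We have $|k'|\le k/r$ almost everywhere, and $k''=k/r^2-g''$ as measures. Since $k$ is Lipschitz, we may differentiate $h'=g'+\tau k'/(\tau+k)$ by the product rule:

$$h''=\frac k{\tau+k}\,g''+\frac\tau{\tau+k}\Big(\frac k{r^2}-\frac{(k')^2}{\tau+k}\Big).$$

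Hence $0\le h''\le g''+k/r^2$. Also $|h'|\le|g'|+k/r\le6M$. Finally, $\tau\ln(1+k/\tau)$ is nonnegative and nondecreasing in $\tau$.

(2) Let $I:=[z-r,z+r]$. The definition of $k$ gives $g''(I)\le2\exp(1)k(z)/r$. The bound $k(t)\le k(z)\exp(|t-z|/r)$ gives $\int_Ik/r^2\le2(\exp(1)-1)k(z)/r$. Thus $h''(I)\le9k(z)/r$, and the linearization error is at most $|e|\,h''(I)$.

(3) Let $y:=Ax$, $p=(j,l)$, $b:=b_p$ and $y':=\min\{b,y_j\}$. Then

$$k_p(z_p^x)=\int_{(b/4,\,b/2]}\frac{br}2\exp\Big(-\frac{|y'-t|}{br}\Big)\,\mu_j(dt).$$

If $|y'-t|>\eta b/20$, the integrand is at most $1/(4mM)$. Otherwise $y'=y_j\ge b/5$, and so $\frac12(\eta y_j-|y_j-t|)\ge3\eta b/40\ge br/2$. By (2.1), the numbers $k_p(z^x_p)$ belonging to arc $j$ therefore sum to at most $\omega_j(y_j;\eta)+1/m$.

On the arcs counted in $\Omega_s$, use $\tau\ln(1+k_p/\tau)\le k_p$. The other arcs have $sl_0$ pieces, which together add at most $\tau sl_0\ln(1+Md)\le\Delta/4$. Now apply (2.3). □

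### 2.3 Testing a level

Put $R:=4M|P|$ and $\rho:=r/72$. On $Y$ we have $|z_0|\le R$ and $\Phi\le H_\tau\le R$. The following algorithm tries to reach a given level $\ell\in[-R,R]$.

**Algorithm 2.2**

**Step 0** (*Initiation*). Get points $x_i\in X_i$ from the oracle, and let $\hat z$ be their aggregate with all $z_{ip}=0$. Set $\Delta:=2R$.

**Step 1** (*Acceptance test*). If $\Phi(\hat z)\le\ell+1$, stop: the level is *accepted*.

**Step 2** (*Target selection*). Set $\tau:=\Delta/d$, pick $u\in\partial H_\tau(\hat z)$, and let

$$S:=\{p:k_p(\hat z_p)>\tau\},\qquad Z:=\{z\in[-R,\infty)\times[0,1]^P:H_\tau(z)\le\ell+\Delta/4\}.$$

**Step 3** (*Matching subproblem*). Either establish that $Y\cap Z=\emptyset$ and stop, the level being *rejected*, or find $\check z\in Y$ and $\bar z\in Z$ such that $e:=\check z-\bar z$ satisfies

$$|\langle u,e\rangle|\le\frac18,\qquad|e_p|\le\frac\rho{M|P|}\ \ (p\in S),\qquad|e_p|\le\rho\ \ (p\in P). \tag{2.4}$$

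**Step 4** (*Descent step*). Set $\hat z:=(\hat z+\check z)/2$ and $\Delta:=7\Delta/8$, and return to Step 1.

The set $Z$ involves only the known costs, so optimizing over it needs no oracle call. The set $S$ plays the role of an active set. Condition (2.4) asks for high accuracy in only $|S|+1$ linear forms, and for accuracy $\rho$ elsewhere.

## 3 Convergence

The cost of Step 3 is given by the next result, which is proved in Sect. 4.

**Proposition 3.1** *With $q:=|S|+1$, Step 3 can be carried out deterministically with $O(nL^8(q+\sqrt q/\rho))$ oracle calls.*

Let $\ell_*:=\min_{x\in X}\{f(Ax)+\Omega_s(Ax;\eta)\}+1$.

**Lemma 3.2** (1) *At Step 1, $H_{\Delta/d}(\hat z)\le\ell+\Delta$. At Step 2, $\Delta>1$ and $|S|\le2d$.*

(2) *The algorithm stops after $O(L)$ iterations, and it rejects $\ell$ only if $\ell<\ell_*$.*

**Proof.** (1) The first inequality holds initially, because $R\le\ell+2R$. Suppose it holds at some iteration and Step 1 does not stop. Then

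$$0\le\tau\sum_p\ln\big(1+k_p(\hat z_p)/\tau\big)=H_\tau(\hat z)-\Phi(\hat z)<\Delta-1. \tag{3.1}$$

Hence $\Delta>1$ and $|S|\ln2\le d$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, (3.1) also gives $\sum_{p\notin S}k_p(\hat z_p)\le2\Delta$. By Lemma 2.1(2), (2.4), $k_p\le M$ and $9\rho/r=\frac18$,

$$H_\tau(\hat z+e)\le H_\tau(\hat z)+\frac18+\frac{|S|}{8|P|}+\frac{2\Delta}8\le\ell+\frac32\Delta.$$

The new center is the midpoint of $\hat z+e$ and $\bar z\in Z$. By convexity, its $H_\tau$-value is at most $\ell+\frac78\Delta$. Decreasing $\tau$ cannot raise this value, which completes the induction.

(2) The iteration bound follows from $\Delta>1$. If $\ell\ge\ell_*$ and $x$ attains the minimum in $\ell_*$, then Lemma 2.1(3) shows that $z^x\in Y\cap Z$ at every iteration. □

This yields our main result.

**Theorem 3.3** *Consider problem (1.1) with the assumptions and the oracle of Sect. 1. Given $\eta\in(0,\frac12]$, an integer $s\in[1,m]$ and $\delta>0$, a deterministic method finds $\bar x\in X$ such that*

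$$f(A\bar x)\le f(Ax)+\Omega_s(Ax;\eta)+\delta\qquad\text{for all }x\in X,$$

*using $O\big(n(s+\sqrt s/\eta)L^{12}\big)$ oracle calls.*

**Proof.** Level $R$ is accepted at once, and $-R<\ell_*$. Bisect $[-R,R]$ with Algorithm 2.2 until the interval has length at most $1$. Its upper end is always an accepted level, and its lower end stays below $\ell_*$ by Lemma 3.2(2). After $O(L)$ runs we therefore have an accepted level $\ell\le\ell_*+1$. By (2.3), the point $\bar x$ generating the accepted $\hat z$ satisfies $f(A\bar x)\le\ell+2\le\ell_*+3$. This is the assertion for $\delta=4$.

Step 3 is executed $O(L^2)$ times, with $q=O(sL^2)$ and $1/\rho=O(L/\eta)$. Proposition 3.1 gives the count. □

## 4 Solving the matching subproblem

We may assume $Z\neq\emptyset$. The set $E:=Y-Z$ is compact and convex, and its points have moderate coordinates. We must find $e\in E$ satisfying (2.4), or show that $0\notin E$.

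### 4.1 Sweeping over the blocks

Regard $Z$ as block $n+1$, whose point $\bar z$ carries the loads $z_{n+1,p}:=1-\bar z_p$. A point $v\in V:=V_1\times\dots\times V_n\times Z$ determines a point $e(v)\in E$, affinely in $v$. It also determines the vectors $\zeta_p(v):=(z_{ip})_{i=1}^{n+1}\in[0,1]^{n+1}$, and $e_p(v)=|\zeta_p(v)|_1-1$. Let

$$\kappa:=1/\ln(n+2),\qquad\nu:=\kappa/17,\qquad\psi_p(v):=\sum_{i=1}^{n+1}z_{ip}^{1+\kappa}.$$

If $e(v)=0$, then $\psi_p(v)\le1$ for all $p$. Call $v$ *tame* if $\psi_p(v)\le2$ for all $p$. The tame points form a convex set. Since $(n+1)^\kappa\le\exp(1)$, Hölder's inequality shows that on this set

$$|\zeta_p|_1\le6,\qquad|e_p|\le5,\qquad\textstyle\sum_iz_{ip}^{1-\kappa}\le17.$$

By the Cauchy–Schwarz inequality, the second derivative of $\psi_p$ in a direction $\xi$ of the loads is then at least $\kappa\sum_iz_{ip}^{\kappa-1}\xi_i^2\ge\nu|\xi|_1^2$. Hence, for tame $v,v'$ and $\theta\in[0,1]$,

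$$\psi_p((1-\theta)v+\theta v')\le(1-\theta)\psi_p(v)+\theta\psi_p(v')-\tfrac\nu2\theta(1-\theta)|\zeta_p(v)-\zeta_p(v')|_1^2. \tag{4.1}$$

**Lemma 4.1** *Let $F(v):=a(e(v))+\sum_pw_p\psi_p(v)$, where $a$ is a linear form and $w_p\ge0$. Suppose $|F|\le B$ on $V$, and let $K=O(L)$ satisfy $\exp K\ge2B+|P|+2$. Put*

$$G(v):=F(v)+\sum_p\exp\big(K(\psi_p(v)-1)\big).$$

*If $\epsilon\in(0,1]$ has a moderate inverse, then $O(nL^3)$ oracle calls produce a tame $v$ with $G(v)\le\min_VG+\epsilon$.*

**Proof.** Start from a point with $z_{ip}=0$ for $i\le n$. There $\psi_p\le1$, so $G\le B+|P|$. By the choice of $K$, every point with $G\le B+|P|+1$ is tame. In particular, a minimizer $v^*$ is tame.

Let $\bar v$ be a tame iterate. Put $Q_p:=\exp(K(\psi_p(\bar v)-1))$ and $\chi(t):=\exp(t)-1-t$. Linearizing the exponentials gives a function that is separable over the blocks:

$$\hat G(v):=F(v)+\sum_pQ_p\big[1+K(\psi_p(v)-\psi_p(\bar v))\big].$$

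Since $z^{1+\kappa}$ is 2-Lipschitz on $[0,1]$ and $\chi(t)\le\chi(|t|)$,

$$\hat G\le G\le\hat G+U,\qquad\text{where }U(v):=\sum_pQ_p\,\chi\big(2K|\zeta_p(v)-\zeta_p(\bar v)|_1\big).$$

A *sweep* starts at $\bar v$ and minimizes $\hat G+2U$ over the blocks $1,\dots,n+1$ in turn, each within $\epsilon_\pi$. Call the result $v^+$.

For $i\le n$, the objective of this step is a linear function of $x_i$ plus a sum of convex functions of the $z_{ip}$. If $z_p^\circ$ minimizes the $p$th of these on $[0,1]$, the best choice is $z_{ip}=\min\{z^\circ_p,x_{ij}/b_p\}$. What remains is separable and convex in $x_i$, so one oracle call suffices.

Let $\theta:=\nu/(300K)$ and $v^\theta:=(1-\theta)\bar v+\theta v^*$. Write

$$\alpha_{ip}:=2K|z^+_{ip}-\bar z_{ip}|,\qquad\beta_{ip}:=2K|z^\theta_{ip}-\bar z_{ip}|,$$

and let $\alpha_p,\beta_p$ be their sums over $i$. Choosing $v_i^\theta$ at step $i$ would raise $U$ by at most $\sum_pQ_p[\chi(\alpha_p+\beta_{ip})-\chi(\alpha_p)]$, because $\chi$ is convex. These increments are superadditive in the $\beta_{ip}$. Comparing each $v^+_i$ with $v^\theta_i$ and summing over $i$, we get

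$$\hat G(v^+)+2U(v^+)\le\hat G(v^\theta)+2\sum_pQ_p[\chi(\alpha_p+\beta_p)-\chi(\alpha_p)]+(n+1)\epsilon_\pi.$$

Here $\beta_p\le24K\theta\le\frac18$. For $\alpha\ge0$ and $0\le\beta\le\frac18$, the bounds $\exp(\beta)-1\le2\beta$ and $4\alpha\beta\le\alpha^2/4+16\beta^2$ give

$$2[\chi(\alpha+\beta)-\chi(\alpha)]=2(\chi(\alpha)+\alpha)(\exp(\beta)-1)+2\chi(\beta)\le\chi(\alpha)+18\beta^2.$$

Consequently

$$G(v^+)\le\hat G(v^\theta)+72K^2\theta^2\sum_pQ_p|\zeta_p(v^*)-\zeta_p(\bar v)|_1^2+(n+1)\epsilon_\pi.$$

The coefficient of $\psi_p$ in $\hat G$ is at least $KQ_p$, and $72K\theta\le\nu(1-\theta)/2$. So (4.1) absorbs the middle term. With $\epsilon_\pi:=\theta\epsilon/(2n+2)$, we obtain

$$G(v^+)-G(v^*)\le(1-\theta)\big(G(\bar v)-G(v^*)\big)+\theta\epsilon/2.$$

Thus $G$ never exceeds its starting value by more than $\epsilon/2$, and all iterates are tame. The initial gap is at most $\exp K$, so $O(L/\theta)=O(L^3)$ sweeps suffice. □

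**Remark 4.2** In this proof $Q_p\le\exp K$ and $\alpha_p\le24K$, and $1/b_p$ is moderate. Below, $a$ and the $w_p$ are always moderate. Hence the functions sent to the oracle, extended affinely outside $[0,1]$, have moderate Lipschitz constants, and $1/\epsilon_\pi$ is moderate.

### 4.2 Balancing the loads

We now reach accuracy $W$ in all the loads at a cost proportional to $1/W$, while controlling one linear form.

**Lemma 4.3** *Let $a$ be a moderate linear form, and let $W\in(0,1]$ have a moderate inverse. With $O(nL^5/W)$ oracle calls, we can either establish that $0\notin E$, or find $e\in E$ with $a(e)\le1$ and $\max_{p\in P}|e_p|\le W$.*

**Proof.** For $\Lambda\ge2$, put

$$\beta:=\sqrt{\nu/(8\Lambda)},\qquad T:=\lceil\Lambda/(\beta W)\rceil,\qquad C:=|P|(\Lambda+3),\qquad\epsilon:=1/(2T+1).$$

Since $T$ and $C$ grow polynomially with $\Lambda$, we can choose $\Lambda=O(L)$ so that

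$$2C\big(1+T\max\nolimits_E|a|\big)\le\tfrac12\exp\Lambda. \tag{4.2}$$

Let $\phi(\sigma):=\cosh(\beta\sigma)$. As $\beta\le1/15$, the function $\phi$ changes by a factor of at most 2 over any interval of length 10.

We generate tame points $v^0,\dots,v^T$, with $e^t:=e(v^t)$. Start with $\sigma_p^{-1}=\sigma^0_p=0$ and $\Gamma_p^{-1}=\Gamma_p^0=1$. For $t\ge1$, set

$$\lambda_p^t:=\Lambda-\ln\Gamma_p^{t-1},\quad u_p^t:=\lambda_p^t\,\phi'(\sigma_p^{t-1}+e_p^{t-1}),\quad\sigma_p^t:=\sigma_p^{t-1}+e_p^t,\quad\Gamma_p^t:=\max\{\Gamma_p^{t-1},\phi(\sigma_p^t)\}.$$

For $t\ge0$, the point $v^t$ is the tame $\epsilon$-minimizer, given by Lemma 4.1, of

$$G_t(v):=\sum_{l=1}^t\Big[Ca(e(v))+\sum_pu_p^le_p(v)\Big]+\frac12\sum_p\Gamma_p^{t-1}\psi_p(v)+\sum_p\exp\big(K(\psi_p(v)-1)\big).$$

We abort if some $\Gamma_p^t$ exceeds $\frac12\exp\Lambda$. Until then all coefficients are moderate, so a single $K=O(L)$ serves for all $t$. Since $T=O(L^2/W)$, the number of calls is as claimed.

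Suppose $e(v^\circ)=0$ for some $v^\circ\in V$. We show that no abort occurs and that $\bar e:=\frac1T\sum_{t=1}^Te^t$ has the required properties. Any other outcome then proves $0\notin E$.

Consider a step $t\ge1$ that is reached. Then $\Gamma^t_p\le2\Gamma_p^{t-1}\le\exp\Lambda$, so $0\le\lambda_p^l\le\Lambda$ for $l\le t+1$. Put

$$\Theta_p^l:=\tfrac\nu8\,\Gamma_p^{l-2}(e_p^l-e_p^{l-1})^2.$$

Compare $v^{l-1}$ with the midpoint of $v^{l-1}$ and $v^l$. By (4.1),

$$G_{l-1}(v^l)\ge G_{l-1}(v^{l-1})+\sum_p\Theta_p^l-2\epsilon.$$

The weights $\Gamma_p^l$ do not decrease, $\psi_p\ge0$, and $G_0\ge0$. Summation therefore gives

$$\sum_{l=1}^t\Big[Ca(e^l)+\sum_p(u_p^le_p^l+\Theta_p^l)\Big]\le G_t(v^\circ)+(2t+1)\epsilon\le\frac12\sum_p\Gamma_p^t+|P|+1. \tag{4.3}$$

Now fix $p$, drop it from the notation, and write $\phi_l:=\phi(\sigma^l)$. Both $\sigma^l$ and the prediction $\sigma^{l-1}+e^{l-1}$ lie within 10 of $\sigma^{l-2}$, so $\phi''\le2\beta^2\Gamma^{l-2}$ between them. Expand $\phi$ at the prediction, using convexity for $\phi_{l-1}$ and Taylor's formula for $\phi_l$:

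$$\phi_l-\phi_{l-1}\le\phi'(\sigma^{l-1}+e^{l-1})\,e^l+\beta^2\Gamma^{l-2}(e^l-e^{l-1})^2.$$

Since $\Lambda\beta^2=\nu/8$, summation by parts yields

$$\sum_{l=1}^t(u^le^l+\Theta^l)\ge\sum_{l=1}^t\lambda^l(\phi_l-\phi_{l-1})=\lambda^{t+1}\phi_t-\Lambda+\sum_{l=1}^t\phi_l\ln\frac{\Gamma^l}{\Gamma^{l-1}}\ge\Gamma^t-\Lambda-1.$$

For the last inequality, note that a nonzero logarithm forces $\phi_l=\Gamma^l$, and that $\Gamma^l\ln(\Gamma^l/\Gamma^{l-1})\ge\Gamma^l-\Gamma^{l-1}$. Substituting into (4.3), we get

$$C\sum_{l=1}^ta(e^l)+\frac12\sum_p\Gamma_p^t\le C.$$

By (4.2), no abort occurs. For $t=T$ we obtain $a(\bar e)\le1$. Also $\beta|\sigma_p^T|\le\ln(2\Gamma_p^T)\le\Lambda$, so $|\bar e_p|\le W$. □

### 4.3 Orthogonalizing the bundle

Lemma 4.3 controls one linear form. We next combine $\tilde O(q)$ of its outputs so as to control $q$ forms. The same combination shrinks the load errors by a factor of about $\sqrt q$.

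**Lemma 4.4** *Let $a_1,\dots,a_q$ be moderate linear forms, with $1\le q\le|P|+1$. With $O(nL^8(q+\sqrt q/\rho))$ oracle calls, we can either establish that $0\notin E$, or find $e\in E$ with $\max_k|a_k(e)|\le1$ and $\max_{p\in P}|e_p|\le\rho$.*

**Proof.** Write $a:=(a_1,\dots,a_q)^\top$. For an integer $T$ to be fixed below, let

$$\Lambda:=2\ln(3T+2q+2|P|)+1,\qquad\vartheta:=\frac1{2\Lambda},\qquad W:=\min\Big\{1,\frac{\rho\sqrt T}{8\Lambda}\Big\}.$$

For $t=1,\dots,T$, we apply Lemma 4.3 to a form $u_t$, also specified below. Unless it shows that $0\notin E$, it gives $e^t\in E$ with $u_t(e^t)\le1$ and $\max_p|e_p^t|\le W$.

Start with $D_0:=I$. Let $\alpha_t$ be the largest number in $(0,1]$ for which $b^t:=\alpha_ta(e^t)$ satisfies

$$\gamma_t:=\langle b^t,D_{t-1}^{-1}b^t\rangle\le\vartheta^2,$$

and set $D_t:=D_{t-1}+b^t(b^t)^\top$. Then

$$\sum_t\ln(1+\gamma_t)=\ln\det D_T\le q\ln\big(1+T\max\nolimits_E|a|^2\big).$$

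If $\alpha_t<1$, then $\ln(1+\gamma_t)\ge\vartheta^2/2$. Hence we can fix $T=O(qL^3)$ in advance so that $T\ge8\Lambda$ and $\alpha_t=1$ for at least half of the steps.

Let $B$ be the matrix with columns $b^1,\dots,b^T$. Define $c^t\in\mathbb R^T$ by

$$c^t_l:=-\langle b^l,D_{t-1}^{-1}b^t\rangle\ \ (l<t),\qquad c^t_t:=1,\qquad c_l^t:=0\ \ (l>t).$$

Then $Bc^t=b^t-(D_{t-1}-I)D_{t-1}^{-1}b^t=D_{t-1}^{-1}b^t$. So the $l$th entry of $(I+B^\top B)c^t$ is $0$ for $l<t$, and $1+\gamma_t$ for $l=t$. It follows that the vectors $(c^t,Bc^t)\in\mathbb R^{T+q}$ are mutually orthogonal, with squared norms $1+\gamma_t\le1+\vartheta^2$.

Consider the following sequences $(\xi^t)_{t=1}^T$, together with their negatives:

(i) for each $l\le T$: $\xi^t:=c_l^t/\vartheta$ if $t>l$, and $\xi^t:=0$ otherwise;

(ii) for each $k\le q$: $\xi^t:=(Bc^t)_k/2$;

(iii) for each $p\in P$: $\xi^t:=\sum_lc_l^t\alpha_le_p^l/(2W\sqrt T)$.

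By Bessel's inequality, each of them satisfies $\sum_t(\xi^t)^2\le1$. In case (i) we use $\sum_t(c^t_l)^2\le1+\vartheta^2$ and $c_l^l=1$. Moreover, each $\xi^t$ equals $\alpha_t$ times a moderate linear form in $e^t$, and this form is known before step $t$.

Let $\Pi_t$ be the sum, over all these sequences, of the positive numbers $\prod_{l\le t}(1+\xi^l/2)$. Then $\Pi_t-\Pi_{t-1}=\alpha_tu_t(e^t)$ for a linear form $u_t$ known before step $t$. This is the form we submit to Lemma 4.3. Hence $\Pi_t\le2(T+q+|P|)+t$, which also keeps the forms $u_t$ moderate. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, every sequence satisfies

$$\Big|\sum_t\xi^t\Big|\le2\ln\Pi_T+\tfrac12\le\Lambda.$$

Put $\lambda:=\sum_tc^t$. By (i), $\lambda_l\ge1-\vartheta\Lambda=\frac12$ for all $l$, so $\Sigma:=\sum_l\lambda_l\alpha_l\ge T/4$. The convex combination $e:=\sum_l\lambda_l\alpha_le^l/\Sigma$ lies in $E$. By (ii) and (iii),

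$$|a_k(e)|\le8\Lambda/T\le1,\qquad|e_p|\le8\Lambda W/\sqrt T\le\rho.$$

The number of calls is $O(TnL^5/W)=O(nL^5(T+L\sqrt T/\rho))$, which is within the stated bound. □

Proposition 3.1 follows by applying Lemma 4.4 to the forms $8\langle u,e\rangle$ and $M|P|e_p/\rho$, $p\in S$.

## 5 Lower bounds

In this section a *method* is any deterministic algorithm that knows $f$, $m$ and $n$, learns about the blocks only from the oracle, and always returns a point of $X$. It may submit arbitrary finite convex functions, separable or not.

**Theorem 5.1** *Let $n\ge2$ and $N\ge1$ be integers, let the $f_j$ be any finite convex functions, and let $y^*\in[0,\frac12]^m$. For every method that makes at most $nN$ calls, there are polytopes $X_i\subset\mathbb R_+^m$ with $AX\subset[0,1]^m$ and an exact oracle such that $y^*$ is an optimal total flow and the output $\bar x$ satisfies*

$$f(A\bar x)-f_*\ge\Omega_{45nN^2}\big(y^*;1/(54N)\big).$$

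**Proof.** Put $k:=\lfloor n/2\rfloor$, $T:=9N$ and $\eta:=1/(6T)$. Let $\Omega$ be the claimed bound, and abbreviate $\omega_j:=\omega_j(y_j^*;\eta)$.

Sort the arcs by decreasing $\omega_j$ and deal them cyclically into $kT$ groups. Each arc of one round of dealing has $\omega_j$ at least the average of the next round, and $(T+1)kT\le45nN^2$. Hence each group, even after the removal of any $T$ of its arcs, has

$$\textstyle\sum_j\omega_j\ge\Omega/(kT). \tag{5.1}$$

Form $k$ pairs of blocks; a leftover block is $\{0\}$. Each pair receives $T$ groups $J_1,\dots,J_T$ and has no flow on other arcs. We describe one pair.

We shall choose directions $v_t\in[-1,1]^m$ supported on $J_t$, and we set $v_0=v_{T+1}=0$. Writing $\circ$ for the componentwise product, the two blocks consist, on the arcs of the pair, of the vectors

$$\frac{y^*}2\circ\Big(\mathbf 1+\sum_{t\text{ even}}a_t(v_{t+1}-v_t)\Big)\qquad\text{and}\qquad\frac{y^*}2\circ\Big(\mathbf 1+\sum_{t\text{ odd}}a_t(v_{t+1}-v_t)\Big),$$

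where $a_0=1$ and $a_1,\dots,a_T\in[0,1]$. These vectors are nonnegative. The total flow on $J_t$ is $y^*\circ(\mathbf 1+\theta_tv_t)$, with $\theta_t:=(a_{t-1}-a_t)/2$. Its components are at most $1$, and it equals $y^*$ when all $a_t=1$.

*The directions.* Fix $u^*\in\partial f(y^*)$. The directions are chosen one at a time, beginning with $v_1$, while the oracle records at most $T-1$ vectors for this pair. We take $v_t$ to be a vertex of the polytope of all $v\in[-1,1]^{J_t}$ for which $y^*\circ v$ is orthogonal to $u^*$ and to the vectors recorded so far. There are at most $T$ equations, so all but at most $T$ entries of $v_t$ on $J_t$ are $\pm1$. The convex function

$$D_t(\theta):=f\big(y^*+\theta\,y^*\circ v_t\big)-f(y^*)$$

is nonnegative and vanishes at $0$. By (5.1), $D_t(\eta)+D_t(-\eta)\ge2\Omega/(kT)$. We choose the sign of $v_t$ so that $D_t(\eta)\ge\Omega/(kT)$. Then

$$D_t(\theta)\ge(\theta/\eta-1)\,\Omega/(kT)\qquad\text{for all }\theta\in\mathbb R. \tag{5.2}$$

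For any $x\in X$, the difference $f(Ax)-f(y^*)$ is the sum of the $D_t(\theta_t)$ over all pairs and groups. In particular, $y^*$ is optimal.

*The oracle.* Consider one of the first $T-1$ calls to the pair, at a time when $v_1,\dots,v_l$ are fixed. If $a_l$ belongs to the called block, fix $v_{l+1}$ and increase $l$ by one. Now $a_l$ belongs to the other block, and $l\le T$.

Minimize the submitted function over the part of the called block where $a_t=0$ for $t>l$. Return the minimizer, and record a subgradient that certifies its optimality. The omitted variables involve only directions fixed later, and for these $y^*\circ v_t$ is orthogonal to the subgradient. So the answer is optimal over the whole block. Every such answer from the block containing $a_T$ has $a_T=0$. After $T-1$ calls, fix all remaining directions and answer truthfully.

*The output.* Since $k\ge n/3$, at least $k/2$ pairs receive at most $6N\le T-3$ calls. When the method has stopped, call both blocks of each such pair once more, with the functions $|\cdot-\bar x_i|^2$. Then fix all remaining directions.

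The run is consistent with the resulting instance. Hence $\bar x\in X$, and the extra calls return the points $\bar x_i$ themselves. On each such pair the output therefore has $a_T=0$, that is, $\sum_t\theta_t=\frac12$. By (5.2), the pair contributes at least $(3T-T)\Omega/(kT)=2\Omega/k$ to the error. □

By convexity, $\omega_j(y_j;\eta/2)\le\omega_j(y_j;\eta)/2$. Suppose the $45nN^2$ largest terms make up at most half of $\sum_j\omega_j(y_j^*;1/(54N))$. Then, for Lipschitz costs, Theorem 3.3 with $s=1$ and $\eta=1/(108N)$ attains the lower bound within $\delta$, using $\tilde O(nN)$ calls. In this sense, second differences determine the complexity of decomposition for each individual cost function. The hard blocks are general polytopes, so the lower bound does not apply to algorithms that inspect the network.

**Remark 5.2** For $n=2$, the term $s$ in Theorem 3.3 is also needed, up to logarithms. Take $m=s\ge8$, $y_j^*=\frac12$, $f_j(y)=|y-\frac12|$ and $T=\lfloor s/2\rfloor$. Use the same blocks and oracle, but with mutually orthogonal directions $v_t\in\mathbb R^s$ of Euclidean norm $1/T$, each orthogonal to the vectors recorded before it. They exist because $2T-2<s$. After $T-3$ calls, the output has some $\theta_t\ge1/(2T)$, so its error is at least $1/(4T^2)\ge1/s^2$, although $\Omega_s=0$. We do not know whether $\sqrt s/\eta$ can be replaced by $1/\eta$.

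## 6 Application to multicommodity network flows

### 6.1 The oracle

In NMFP, $X_i$ is the set of flows on a directed graph with $m$ arcs that have a prescribed supply vector and respect given flow bounds. The supply vector is arbitrary, so one block may hold all the traffic of one origin. We scale the flows so that, on each arc, the bounds sum to at most $1$. Our oracle is then realized by piecewise linear approximation, an idea familiar from [15].

**Proposition 6.1** *For such blocks, each oracle call made in Theorem 3.3 can be answered by solving $O(L)$ linear minimum cost flow problems with $O(mL)$ arcs.*

**Proof.** Let $\varphi=\sum_j\varphi_j$ be the submitted function, and let $\Lambda$ bound the Lipschitz constants of the $\varphi_j$. Let $x^*$ be a minimizer and $x$ the current flow; the first flow comes from one linear problem.

Let $\check\varphi_j$ interpolate $\varphi_j$ linearly at the nodes $x_j$ and $x_j\pm2^{-l}$, $0\le l\le l_1$. Then $\check\varphi_j$ is convex and majorizes $\varphi_j$ on $[0,1]$. Minimizing $\sum_j\check\varphi_j$ over $X_i$ is a linear flow problem with $O(l_1)$ parallel copies of each arc. Call its solution $x^+$.

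If $|x_j^*-x_j|\ge2^{-l_1}$, some node lies between $(x_j+x^*_j)/2$ and $x_j^*$. Therefore

$$\check\varphi_j\big((x_j+x_j^*)/2\big)\le\big(\varphi_j(x_j)+\varphi_j(x_j^*)\big)/2.$$

Otherwise this inequality holds within $\Lambda2^{-l_1}$. Hence

$$\varphi(x^+)-\varphi(x^*)\le\tfrac12\big(\varphi(x)-\varphi(x^*)\big)+m\Lambda2^{-l_1}.$$

By Remark 4.2, it suffices to take $l_1=O(L)$ and to repeat this step $O(L)$ times. □

### 6.2 Specific arc costs

We consider the BPR and Kleinrock costs treated in [4, 16], and linear costs with capacities. The Lipschitz constants that enter $L$ are given in the proof.

**Corollary 6.2** *Let $\epsilon,\delta\in(0,1]$, $\lambda\in(0,\frac12]$ and an integer $s\in[1,m]$ be given. The counts below refer to linear single-commodity minimum cost flow problems.*

(1) (BPR costs) *Let $f_j(y)=\alpha_jy+\beta_jy^{\gamma_j}$ for $y\ge0$, with $\alpha_j,\beta_j\ge0$ and $2\le\gamma_j\le\gamma$. Then $\tilde O(n\gamma/\sqrt\epsilon)$ problems give a flow of cost at most $(1+\epsilon)f_*+\delta$.*

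(2) (Kleinrock costs) *Let $f_j(y)=y/(c_j-y)$ on $[0,c_j)$ and $f_j(y)=\infty$ for $y\ge c_j$. Suppose a finite bound $U\ge f_*$ is known, and an optimal total flow exceeds $(1-\lambda)c_j$ on at most $s$ arcs. Then $\tilde O\big(n(s+\lambda^{-1}\sqrt{s/\epsilon})\big)$ problems give a flow of cost at most $(1+\epsilon)f_*+\delta$.*

(3) (Linear costs with capacities) *Let $\alpha\ge0$. Suppose some total flow $y^*\le c$, for instance an optimal one, exceeds $(1-\lambda)c_j$ on at most $s$ arcs. Then $\tilde O(n(s+\sqrt s/\lambda))$ problems give $\bar x\in X$ whose total flow $\bar y$ satisfies*

$$\langle\alpha,\bar y\rangle\le\langle\alpha,y^*\rangle+\delta\qquad\text{and}\qquad\sum_j(\bar y_j-c_j)_+\le\delta.$$

**Proof.** In each case we apply Theorem 3.3 and Proposition 6.1.

(1) Take $s=1$ and $\eta=\sqrt\epsilon/\gamma$. Continue $f_j$ affinely outside $[0,1+\eta]$, so that $M\le\max_j(\alpha_j+3\gamma\beta_j)$. For $y\in[0,1]$,

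$$\omega_j(y;\eta)\le\beta_jy^{\gamma_j}(\cosh(\gamma\eta)-1)\le\epsilon f_j(y).$$

(2) Continue $f_j$ along its tangents to the left of $0$ and to the right of the point where $f_j=2U+2$. This gives $M=\max_j(2U+3)^2/c_j$, and it raises neither the costs nor their second differences. Take $\eta=\lambda\sqrt\epsilon/2$. For $0\le y\le(1-\lambda)c_j$,

$$\omega_j(y;\eta)\le f_j(y)\,\frac{\eta^2c_jy}{(c_j-y)^2-\eta^2y^2}\le\frac{4\eta^2}{3\lambda^2}f_j(y)\le\epsilon f_j(y).$$

The output has modified cost at most $(1+\epsilon)f_*+\delta<2U+2$. So its modified and original costs agree on every arc.

(3) Take $\eta=\lambda$ and $f_j(y):=\alpha_jy+\Pi\,(y-c_j)_+$, where $\Pi:=1+|\alpha|_1/\delta$. Then $M\le|\alpha|_1+\Pi$ and $\Omega_s(y^*;\eta)=0$. Hence

$$\langle\alpha,\bar y\rangle+\Pi\sum_j(\bar y_j-c_j)_+\le\langle\alpha,y^*\rangle+\delta\le\Pi\delta.$$

Both terms on the left are nonnegative, and the assertion follows. □

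In (2), the $s$ bottleneck arcs may be arbitrarily close to saturation; this affects the count only through $\ln U$. In (3), the count is polylogarithmic in $1/\delta$, and it is $\tilde O(ns)$ for $\lambda=0.01$. Applying (3) to the capacities $(1+\epsilon)c$, with $s=1$ and $\lambda=\epsilon/2$, recovers the $1/\epsilon$ dependence of [7] for feasible problems, with no assumption on the number of saturated arcs.

Finally, take $f_j(y)=|y|^\gamma$, $y_j^*=\frac12$ and $m=90nN^2$ in Theorem 5.1. The relative error is then at least $\gamma(\gamma-1)/(8(54N)^2)$. Thus the order $n\gamma/\sqrt\epsilon$ in (1) cannot be improved by a deterministic method that treats the blocks as black boxes.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *J. ACM* 44 (1997).

[2] K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Mach. Learn.* 43 (2001).

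[3] F. Babonneau, O. du Merle, J.-P. Vial, Solving large-scale linear multicommodity flow problems with an active set strategy and Proximal-ACCPM, *Oper. Res.* 54 (2006).

[4] F. Babonneau, J.-P. Vial, ACCPM with a nonlinear constraint and an active set strategy to solve nonlinear multicommodity flow problems, *Math. Program.* 120 (2009).

[5] N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, *Proc. STOC*, 2018.

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, *Mach. Learn.* 66 (2007).

[7] L. Chen, A. Graur, A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, arXiv:2503.24373.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. FOCS*, 2022.

[9] L. Chen, M. Ye, High-accuracy multicommodity flows via iterative refinement, *Proc. ICALP*, 2024.

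[10] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk, Insuring against loss of evidence in game-theoretic probability, *Statist. Probab. Lett.* 81 (2011).

[11] J. Diakonikolas, G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

[12] M. Ding, R. Kyng, P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, *Proc. ICALP*, 2022.

[13] L. Fratta, M. Gerla, L. Kleinrock, The flow deviation method: an approach to store-and-forward communication network design, *Networks* 3 (1973).

[14] M. D. Grigoriadis, L. G. Khachiyan, Approximate minimum-cost multicommodity flows in $\tilde O(\epsilon^{-2}KNM)$ time, *Math. Program.* 75 (1996).

[15] D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).

[16] K. C. Kiwiel, An alternating linearization bundle method for convex optimization and nonlinear multicommodity flow problems, *Math. Program.* 130 (2011).

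[17] V. Kolmogorov, Multiplicative weights for mixed block constraints and maximum multicommodity flow, arXiv:2611.01920.

[18] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[19] T. Radzik, Fast deterministic approximation for the multicommodity flow problem, *Math. Program.* 78 (1997).

[20] A. Rakhlin, K. Sridharan, Optimization, learning, and games with predictable sequences, *Proc. NIPS*, 2013.

[21] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *Proc. STOC*, 2017.

[22] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[23] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.* 73 (1996).

[24] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Proc. NIPS*, 2016.
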